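# A Short Proof of the Ozdaglar–Tseng Existence Theorem for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ozdaglar and Tseng proved that a possibly nonconvex program with finitely many inequality constraints and minimum value zero has a global minimum, provided that its functions are proper and lower semicontinuous, recede or retract along their asymptotically nonpositive directions, and satisfy a domain condition. Their proof is by induction on the number of constraints. We give a short proof of the full theorem that uses neither induction nor a minimal counterexample. The idea is to minimize the norm over the approximate solutions of all inconsistent subsystems at once. The same argument yields the relaxed versions of the theorem that are used in applications. Under the same directional assumption, it also gives a necessary and sufficient replacement for the domain condition.

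**Key words.** Solution existence, global minima, inequality systems, asymptotically nonpositive directions, retraction.

## 1 Introduction

We study attainment of the minimum in the problem

$$
\begin{array}{rl}
\text{minimize} & f_0(x)\\
\text{subject to} & f_i(x)\le 0,\quad i=1,\dots,r,
\end{array}
\tag{P}
$$

where $r\ge 0$ and each $f_i:\Re^n\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc). When the minimum value is finite, we normalize it to zero. The question is then whether the system $f_i(x)\le 0$, $i=0,1,\dots,r$, has a solution.

Frank and Wolfe [4] proved attainment for quadratic programs that are bounded below. Extensions were obtained by Luo and Zhang [5] for certain quadratically constrained programs, by Auslender [1] for convex programs whose functions are asymptotically level stable and have a common domain, and by Belousov and Klatte [2] for convex polynomial programs. Ozdaglar and Tseng [6, Prop. 1] unified a number of these results in a theorem that requires no convexity. Their proof builds on [1] and [5]. It takes least-norm points of the level sets of (P) and extracts a limiting direction. It then separates three cases: the objective recedes, all functions retract, or some constraint recedes. In the last case that constraint is deleted, the smaller problem is solved by induction, and the constraint is restored. The closest related work is that of Bertsekas and Tseng [3], who developed these ideas for nested sequences of closed sets. As we recall their argument, it handles several sequences by passing to a minimal subfamily with empty intersection, which plays the role of the induction.

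In this paper we show that no such reduction is needed. We keep two devices of [6]: stepping back from a least-norm point, and moving forward along a ray. What we change is the set over which the norm is minimized. We use the set of points that nearly satisfy *some* inconsistent subsystem, and we know of no earlier use of this choice. With it, each device is applied once, and all nonretracting inequalities, including that of the objective, are treated together.

Sec. 2 recalls the definitions and Sec. 3 contains the proof, which uses only elementary compactness. In Sec. 4, we determine how far the domain condition can be weakened when the directional assumption is retained. We also show that a relaxation asked about in [6, footnote 3] is valid for one constraint but fails for two, even with convex functions. Sec. 5 treats the relaxed assumptions used in the applications of [6].

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathrm{dom}f=\{x\mid f(x)<\infty\}$. For $I\subseteq\{0,1,\dots,r\}$ and $\gamma\in\Re$, we write

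$$
C_i=\{x\mid f_i(x)\le 0\},\qquad C_I=\bigcap_{i\in I}C_i,\qquad L(\gamma)=\{x\in C_{\{1,\dots,r\}}\mid f_0(x)\le\gamma\},
$$

with $C_\emptyset=\Re^n$. We call $I$ *consistent* if $C_I\ne\emptyset$, and *inconsistent* otherwise. Subsequences keep their original indices.

## 2 Receding and Retracting Functions

The following three notions are from [6, Sec. 2]. Let $f:\Re^n\to(-\infty,\infty]$ and $S\subseteq\mathrm{dom}f$.

**Definition 1** A vector $d$ is an *asymptotically nonpositive direction* (AND) of $f$ if some sequence $\{x^k\}\subseteq\mathrm{dom}f$ satisfies

$$
\limsup_{k\to\infty}f(x^k)\le 0,\qquad \|x^k\|\to\infty,\qquad \frac{x^k}{\|x^k\|}\to d.
$$

Any such sequence is said to be *associated with* $d$. Note that $\|d\|=1$.

**Definition 2** The function $f$ *recedes below 0* along $d$ on $S$ if every $x\in S$ satisfies $f(x+\alpha d)\le 0$ for all sufficiently large $\alpha$.

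**Definition 3** The function $f$ *retracts* along an AND $d$ on $S$ if every sequence $\{x^k\}\subseteq S$ associated with $d$ satisfies

$$
f(x^k-d)\le\max\{0,f(x^k)\}\quad\text{for all sufficiently large }k.
$$

The words "on $S$" are omitted when $S=\mathrm{dom}f$.

## 3 Main Existence Result

The assumption and proposition below are those of [6, Sec. 3], at full strength.

**Assumption 1**

(a) Whenever $i\in\{0,1,\dots,r\}$ and $d$ is an AND of $f_i$, at least one of the following holds:

- (i) $f_i$ recedes below 0 along $d$ on $\mathrm{dom}f_i$;
- (ii) $f_i$ retracts along $d$ and, if $r\ne0$, recedes below 0 along $d$ on $C_i$.

(b) $C_0\subseteq\mathrm{dom}f_i$ for $i=1,\dots,r$.

**Proposition 1 (Ozdaglar and Tseng)** Let $f_0,f_1,\dots,f_r$ be proper lsc functions satisfying Assumption 1. If $L(\gamma)\neq\emptyset$ for every $\gamma>0$, then $L(0)\ne\emptyset$.

**Proof.** Suppose that $L(0)=\emptyset$, i.e., $\{0,1,\dots,r\}$ is inconsistent. For $k=1,2,\dots$, the set

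$$
X_k=\bigcup_{I\ \text{inconsistent}}\{x\mid f_i(x)\le 1/k\ \ \forall\, i\in I\}
\tag{1}
$$

is closed and contains $L(1/k)$, so it has a point $x^k$ of least norm. Pass to a subsequence along which the same $I$ serves in (1) for every $x^k$. By lsc, any cluster point would lie in $C_I=\emptyset$. Hence $\|x^k\|\to\infty$, and we may assume that $x^k/\|x^k\|\to d$. For each $i\in I$, $d$ is then an AND of $f_i$ with associated sequence $\{x^k\}$. Let $J$ be the set of $i\in I$ for which (ii) holds.

For large $k$, retraction gives $f_i(x^k-d)\le 1/k$ for all $i\in J$, while $d^Tx^k\to\infty$ gives

$$
\|x^k-d\|^2=\|x^k\|^2-2d^Tx^k+1<\|x^k\|^2.
\tag{2}
$$

Thus $x^k-d\notin X_k$, so $J$ is consistent.

Choose $z\in C_J$ at which $f_0,\dots,f_r$ are all finite: if $0\in J$, any point of $C_J$ will do by (b), and otherwise any point of $L(1)$ will do. Then $f_i(z+\alpha d)\le0$ for all large $\alpha$, by (i) if $i\in I\setminus J$ and by (ii) if $i\in J$. (When $r=0$, $J$ is empty because $J\ne I$.) Hence $I$ is consistent, a contradiction. ∎

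We add two comments on the proof.

1. The union in (1) is what removes the induction. Stepping back from $x^k$ may violate the inequalities that do not retract. If $x^k$ has least norm only in $L(1/k)$, its minimality says nothing about such a step, and a solution of the remaining inequalities must come from a separate argument. If $x^k$ has least norm in $X_k$, its minimality shows that the remaining inequalities are consistent, however many have been lost.

2. The induction in [6] can also be recast by first choosing a minimal inconsistent subsystem and then choosing least-norm points for it. That version makes two extremal choices, one combinatorial and one metric. The proof above makes only the second, and $I$ need not be minimal.

## 4 The Domain Condition

Let $E=\bigcap_{i=0}^r\mathrm{dom}f_i$. Assumption 1(b) served only to place $z$ in $E$. This observation turns Prop. 1 into a characterization, in which the constraints need only be satisfied approximately.

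**Proposition 2** Let $f_0,f_1,\dots,f_r$ be proper lsc functions satisfying Assumption 1(a). Then $L(0)\ne\emptyset$ if and only if both of the following hold:

- (A) For every $\gamma>0$, there is an $x$ with $f_i(x)\le\gamma$ for $i=0,1,\dots,r$.
- (B) $C_J\cap E\ne\emptyset$ for every consistent $J\subseteq\{0,1,\dots,r\}$.

**Proof.** A point of $L(0)$ lies in $E$ and in every $C_J$, which gives (A) and (B). For the converse, note that the proof of Prop. 1 used hypotheses beyond lsc and Assumption 1(a) in just two places: to show that $X_k\neq\emptyset$, and to choose $z\in C_J\cap E$ for a consistent $J$. These two steps are supplied by (A) and (B), respectively. ∎

It is asked in [6, footnote 3] whether, for convex functions, Assumption 1(b) can be replaced in Prop. 1 by

$$
C_0\cap E\ne\emptyset.
\tag{3}
$$

For $r=1$ the answer is yes, even without convexity. Indeed, (A) follows from $L(\gamma)\ne\emptyset$ for all $\gamma>0$. Condition (B) holds for $J\subseteq\{1\}$ because $L(1)\subseteq C_J\cap E$, for $J=\{0\}$ by (3), and for $J=\{0,1\}$ because then $C_J\subseteq E$. For $r=2$ the answer is no, as the next example shows.

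**Example 1** Let $\psi(s,t)=2-(s-1)^2-(t-1)^2$, and define on $\Re^3$

$$
f_0(x)=x_1,\qquad f_1(x)=x_2,\qquad
f_2(x)=\begin{cases}\dfrac{1}{\psi(x_1,x_2)}-x_3&\text{if }\psi(x_1,x_2)>0,\\[2mm] \infty&\text{otherwise.}\end{cases}
$$

Since $\psi$ is concave and continuous, all three functions are proper, lsc, and convex.

We check Assumption 1(a). An AND $d$ of $f_0$ has $d_1\le0$. If $d_1<0$, then (i) holds. If $d_1=0$, then $f_0$ is constant along $d$ and (ii) holds. The same reasoning applies to $f_1$. Along any sequence in $\mathrm{dom}f_2$ on which $f_2$ is bounded above, $(x_1,x_2)$ is bounded and $x_3$ is bounded below. So the only AND of $f_2$ is $(0,0,1)$, for which (i) holds.

The point $(0,1,0)$ lies in $C_0\cap E$, so (3) holds. Also, $(t,0,1/(2t-t^2))\in L(t)$ for $0<t\le1$, so $L(\gamma)\ne\emptyset$ for every $\gamma>0$. However, $x_1\le0$ and $x_2\le0$ imply $\psi(x_1,x_2)\le0$, and therefore $L(0)=\emptyset$. Here (B) fails for $J=\{0,1\}$.

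## 5 Relaxed Assumptions

Three remarks in [6, Sec. 3] weaken Assumption 1. The second of them is used there to obtain the Frank–Wolfe theorem and the results on quasi-convex polynomial objectives. The following assumption incorporates all three relaxations. Let $N$ be the set of $i\in\{1,\dots,r\}$ such that $f_i$ fails to retract along at least one of its ANDs.

**Assumption 2**

(a) Assumption 1(a) holds for $i=1,\dots,r$.

(b) $C_0\subseteq\mathrm{dom}f_i$ for every $i\in N$.

(c) For each AND $d$ of $f_0$, there is a set $F\subseteq\mathrm{dom}f_0$ such that $f_0$ retracts along $d$ on $F$ and recedes below 0 along $d$ on $\mathrm{dom}f_0\setminus F$. If $N\ne\emptyset$, then $f_0$ also recedes below 0 along $d$ on $C_0$.

The argument of Sec. 3 still applies, provided that the tolerance $1/k$ is granted only to the objective.

**Proposition 3** Let $f_0,f_1,\dots,f_r$ be proper lsc functions satisfying Assumption 2. If $L(\gamma)\neq\emptyset$ for every $\gamma>0$, then $L(0)\ne\emptyset$.

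**Proof.** Suppose that $L(0)=\emptyset$. Let $Y_k$ be the union of the sets $\{x\in C_I\mid f_0(x)\le1/k\}$ over all $I\subseteq\{1,\dots,r\}$ with $C_0\cap C_I=\emptyset$. This set is closed and contains $L(1/k)$, so it has a point $x^k$ of least norm. As in the proof of Prop. 1, we pass to a subsequence along which $I$ is fixed, $\|x^k\|\to\infty$, and $x^k/\|x^k\|\to d$. Then $d$ is an AND of $f_i$ for each $i\in I\cup\{0\}$. Let $F$ be given by (c).

For $i\in I$, either alternative in Assumption 1(a) implies that $f_i$ recedes below 0 along $d$ on $C_i$. If some $x^k$ were outside $F$, we would therefore have $x^k+\alpha d\in C_0\cap C_I$ for large $\alpha$, which is impossible. Thus $\{x^k\}\subseteq F$.

Let $J$ be the set of $i\in I$ such that $f_i$ retracts along $d$. For large $k$, we have $x^k-d\in C_J$ and $f_0(x^k-d)\le1/k$, whereas $x^k-d\notin Y_k$ by (2). Hence there is a point $z\in C_0\cap C_J$, and $I\setminus J$ is a nonempty subset of $N$. Now $f_i(z+\alpha d)\le 0$ for all large $\alpha$: for $i=0$ by (c), for $i\in J$ because $z\in C_i$, and for $i\in I\setminus J$ by (b) and alternative (i). This contradicts $C_0\cap C_I=\emptyset$. ∎
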